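# Overlap Thresholds for Peer Prediction With Task-dependent Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many multi-task peer prediction mechanisms reward agreement on a bonus task and charge for agreement on two penalty tasks. Zhang and Schoenebeck showed that such a mechanism can be gamed by an agent who reads all her tasks before answering, and they proposed a replacement. We ask how many tasks two agents may share before the original mechanisms fail.

There is a sharp threshold. For a known prior with full support, and a class of scoring functions that includes generic correlated agreement and strictly convex Φ-pairing, we give an explicit positive critical overlap. Above it, truth-telling is not the best-paid profile. Below it, with enough tasks, truth-telling is *exactly* optimal among all task-dependent profiles. For Φ-pairing with distinct posteriors, only relabelings tie with it.

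We also bound the overlap that *any* bonus-penalty scoring function can tolerate. The bound is asymptotically tight on a family of priors of every rank. It implies that, for an open set of priors on three signals, no bonus-penalty mechanism with full overlap is both informed truthful and omni-truthful.

## CCS CONCEPTS

• **Theory of computation** → **Algorithmic mechanism design**.

## KEYWORDS

Peer prediction, omni-truthfulness, task assignment

## 1 INTRODUCTION

Peer prediction pays agents for answers that nobody can verify. In the bonus-penalty (BP) framework, Alice gains when her report matches Bob's on a common task. She loses when their reports match on two different tasks. The correlated agreement (CA) mechanism [10] and the Φ-pairing mechanism [9] have this form. Both are *informed truthful*: no strategy profile earns more than truth-telling, and uninformative profiles earn less.

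These guarantees suppose that an agent treats each task separately. Zhang and Schoenebeck [13] dropped that assumption and called the resulting notions *omni-truthful* and *informed omni-truthful*. They found numerically that CA is not omni-truthful when both agents answer the same two tasks. They then gave a plug-in reduction that restores omni-truthfulness. For informed omni-truthfulness they designed a new score of three reports, the matching agreement (MA) mechanism.

Their counterexample works because Alice has seen Bob's penalty task. How often this happens depends on the task assignment, which the designer controls. This suggests the following question:

*How much can two agents' assignments overlap before a bonus-penalty mechanism stops being informed omni-truthful?*

### 1.1 Our Contributions

Call the probability that an agent has seen her peer's penalty task her *exposure*. In the BP-framework with $n$ tasks per agent, it is within $1/n$ of the fraction of shared tasks.

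**The threshold.** A truthful mechanism is omni-truthful exactly when Alice's exposure is at most an explicit number that does not depend on $n$. — section 3

**Joint deviations.** For large $n$, the thresholds of the two agents also decide informed omni-truthfulness, outside an exponentially narrow window. Below them, every profile loses in proportion to the fraction of tasks on which the agents lie, up to symmetries of the scores. This is our main result. — section 4

**Limits of the framework.** We bound the tolerable exposure of every scoring function through the geometry of the posteriors. In a model of $k$-point ratings with weak signals, the best tolerance is asymptotically $1/(k-1)$. — section 5

**Discussion:** Agents with common tasks have correlated histograms, which they can use to coordinate. Concentration alone shows only that they gain little by doing so. To show that they gain nothing, we charge every joint gain to a loss, however rare the event on which they deviate.

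The results go beyond [13] in three ways. First, taking both penalty tasks from outside the overlap gives a reduction that preserves *informed* truthfulness, for regular scores and large $n$. Second, it yields *strongly* omni-truthful mechanisms, a guarantee that MA lacks. Third, for an open set of priors no plug-in mechanism is informed omni-truthful. For those priors, the three-report score of MA cannot be replaced by any difference of two pairwise scores.

### 1.2 Related Works

Dasgupta and Ghosh [4] introduced multi-task peer prediction with a penalty computed on non-overlapping tasks. Shnayder et al. [10] and Kong and Schoenebeck [8] extended it to larger signal spaces. Schoenebeck and Yu [9] obtained strong truthfulness through Φ-pairing. Kong's determinant (DMI) mechanism [6] needs no prior and only finitely many tasks, and recent papers study how few tasks suffice [1, 7]. These guarantees concern task-independent strategies.

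The closest work is [13], whose model we use, including its random ordering of tasks. Frongillo [5] showed that truth-telling remains an equilibrium of DMI under task-dependent strategies. In his model the agents share a task order, and informed truthfulness fails. To our knowledge, no earlier work determines how these guarantees depend on the overlap.

We borrow four ideas. The contraction in Lemma 4.4 comes from the work of Cripps, Ely, Mailath and Samuelson on common learning [2]. Lemma 4.2 uses Witsenhausen's bound on agreement between correlated sources [12]. Definition 5.1 is a form of the linear regression condition for Stein's exchangeable pairs [11]. The volume argument in Theorem 5.4 is that of Danzer and Grünbaum [3].

## 2 MODEL

Alice (agent 1) and Bob (agent 2) receive task sets $N_1,N_2$ of size $n\ge2$. The intersection $N_c$ has size $n_c\in\{1,\dots,n\}$. Agent $i$ observes a signal $S_{i,t}\in\Sigma$ on each $t\in N_i$, where $|\Sigma|=m$. Signal pairs are i.i.d. across tasks, with law $J$ and marginals $M_1,M_2$.

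We assume throughout that all entries of $J$ are positive and that $\Delta=J-M_1\otimes M_2$ is nonzero. Alice's posterior after signal $x$ is $K_x=J(x,\cdot)/M_1(x)$. Put

$$\rho(x,y)=\frac{J(x,y)}{M_1(x)M_2(y)},\qquad \kappa=\min_{x,y}\rho(x,y)\in(0,1),\qquad \mu=\min_{i,x}M_i(x).$$

Then

$$J=\kappa\,M_1\otimes M_2+(1-\kappa)J', \tag{1}$$

where $J'=M_1\otimes M_2+\Delta/(1-\kappa)$ is a distribution with the same marginals. We write $K'_x$ for its posteriors and $\|\cdot\|$ for the $\ell_1$ norm.

Each agent sees her signals in an independent, uniformly random order and has no other way to identify tasks. A *strategy* is a randomized map from her signal vector to a report vector in $\Sigma^n$. It is *task-independent* if one randomized map $\Sigma\to\Sigma$ is applied independently to every task. It is *uninformative* if the law of the report vector does not depend on the signals. A *rule* is a function $\Sigma\to\Sigma$, and $\tau$ is the identity rule.

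### 2.1 Mechanism Design Goals

As in [13], we analyze Alice's payment; Bob is paid with the roles exchanged. Let $U(\theta_1,\theta_2)$ be her expected payment, and let $V=U(\tau,\tau)$.

**Definition 2.1.** A mechanism is *omni-truthful* if $U(\theta_1,\tau)\le V$ for all $\theta_1$. It is *informed omni-truthful* if $U(\theta_1,\theta_2)\le V$ for all profiles, strictly when either strategy is uninformative. It is *strongly omni-truthful* if, moreover, equality requires each agent to apply one fixed permutation of $\Sigma$ to all her signals.

Restricting to task-independent strategies defines *truthful* and *informed truthful*.

The MA score vanishes whenever its two reports from Bob coincide. When all his signals are equal, Bob can therefore report any constant without changing Alice's payment. So MA is not strongly omni-truthful.

### 2.2 Bonus-Penalty Mechanisms and Exposure

A *scoring function* $T=(T_b,T_p)$ is a pair of real $m\times m$ matrices, which may depend on $J$. A *selection rule* is any distribution of $(b,q,p)\in N_c\times N_1\times N_2$ with $q\ne p$. After collecting the reports, the mechanism draws $(b,q,p)$ independently and pays

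$$T_b(r_{1,b},r_{2,b})-T_p(r_{1,q},r_{2,p}).$$

The *exposures* are $\lambda_1=\Pr(p\in N_1)$ and $\lambda_2=\Pr(q\in N_2)$. Three selection rules are of particular interest.

| Selection rule | Penalty tasks | Exposures |
|---|---|---|
| Uniform (the BP-framework) | uniform subject to $q\neq p$ | $\lambda_1=\lambda_2=\frac{n_c(n-1)}{n^2-n_c}\in[\frac{n_c-1}{n},\frac{n_c}{n}]$ |
| Plug-in [13] | $q=b$ and $p\notin N_c$ | $\lambda_1=0,\ \lambda_2=1$ |
| Doubly disjoint (cf. [4]) | $q,p\notin N_c$ | $\lambda_1=\lambda_2=0$ |

Under every selection rule, fixed rules $f,g$ earn

$$U(f,g)=\sum_{x,y}\Big[J(x,y)\,T_b(f(x),g(y))-M_1(x)M_2(y)\,T_p(f(x),g(y))\Big].$$

Two of Alice's reports are *equivalent*, written $r\sim r'$, if their rows agree in $T_b$ and in $T_p$. For Bob we use columns. A *symmetry* is a pair of rules $(f,g)$ such that $T_*(f(x),g(y))=T_*(x,y)$ for all $x,y$ and both $*\in\{b,p\}$.

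**Definition 2.2.** $T$ is *regular* if each agent has two inequivalent reports and $U(f,g)<V$ for every pair of rules that is not a symmetry. Its *gap* $\gamma>0$ is the least value of $V-U(f,g)$ over those pairs.

CA uses $T_b=T_p=\mathbf 1[\Delta>0]$, so $U(f,g)=\sum\Delta(x,y)T_b(f(x),g(y))$. It is regular whenever $\Delta$ has no zero entry.

For differentiable, strictly convex $\Phi$, Φ-pairing uses $T_b=\Phi'(\rho)$ and $T_p=\rho\Phi'(\rho)-\Phi(\rho)$. Writing $\tilde\rho=\rho(f(x),g(y))$, we have

$$U(f,g)=\mathbb E_{M_1\otimes M_2}\big[\Phi(\tilde\rho)+\Phi'(\tilde\rho)(\rho-\tilde\rho)\big]\le\mathbb E_{M_1\otimes M_2}[\Phi(\rho)]=V.$$

Equality forces $\tilde\rho=\rho$, so this scoring function is always regular.

## 3 THE OVERLAP THRESHOLD

This section characterizes when a single agent can profit from a task-dependent strategy.

### 3.1 Strategies as Random Rules

Let $H_i$ be agent $i$'s *histogram*, the empirical distribution of her $n$ signals. For rules $f,g$, define the random variables

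$$u(f,g)=T_b(f(S_{1,b}),g(S_{2,b}))-T_p(f(S_{1,q}),g(S_{2,p})),\qquad w(f,g)=u(f,g)-u(\tau,\tau).$$

Call random rules $(F,G)$ *local* if, given all signals and $(b,q,p)$, they are independent, the law of $F$ depends only on $H_1$, and the law of $G$ depends only on $H_2$.

**Lemma 3.1.** *For every profile there are local rules $(F,G)$ with $U(\theta_1,\theta_2)-V=\mathbb E\,w(F,G)$. Given all signals, Alice's report on task $t$ has the law of $F(S_{1,t})$, and similarly for Bob.*

*Proof.* Fix all signals and a task $t\in N_1$ with signal $x$. Consider the vector Alice sees together with the position of $t$ in it. This pair is uniform among vectors with histogram $H_1$ and positions holding $x$. Hence the law of her report on $t$ depends only on $(H_1,x)$.

Draw $F(x)$ from that law, and set $F(x)=x$ if $x$ is absent. Draw $G$ in the same way, independently. Each term of the payment uses one report of each agent, and those two reports are independent given the signals. So the expected payment is unchanged. □

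### 3.2 Unilateral Deviations

Write $T_*(x)$ for row $x$ of $T_*$, and define

$$d(x,r)=\langle T_b(x)-T_b(r),K_x\rangle-\langle T_p(x)-T_p(r),M_2\rangle,$$
$$e(x,r,z)=\langle T_p(x)-T_p(r),K_z-M_2\rangle.$$

The *regret* $d(x,r)$ is the usual cost of reporting $r$ on signal $x$. The term $e(x,r,z)$ is the extra penalty that this lie avoids if Alice saw $z$ on Bob's penalty task.

**Definition 3.2.** Alice's *threshold* is

$$\lambda_1^*=\min\{d(x,r)/e(x,r,z): e(x,r,z)>0\},$$

with $\min\emptyset=\infty$. Transposing $J,T_b,T_p$ gives Bob's regret $d_2$ and threshold $\lambda_2^*$.

Suppose $T$ is regular and $r\not\sim x$. Changing only $x$ to $r$ is not a symmetry, so

$$M_1(x)\,d(x,r)\ge\gamma. \tag{2}$$

Since $d=e=0$ when $r\sim x$, regular scoring functions have positive thresholds.

**Theorem 3.3.** *For every $n\geq2$ and every selection rule, the following are equivalent:*

1. *The mechanism is omni-truthful.*
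2. *$D(x,r,z):=d(x,r)-\lambda_1e(x,r,z)\ge0$ for all $x,r,z$.*
3. *The mechanism is truthful and $\lambda_1\le\lambda_1^*$.*

*Proof.* Given $H_1=h$, Alice's signals are arranged uniformly at random. Her signal on any given task is $x$ with probability $h(x)$. Given that, her signal on another task has law $h^{-x}$, the histogram of her remaining $n-1$ signals. Bob's penalty signal has law $K_z$ if Alice saw $z$ on that task, and law $M_2$ if she did not see it. Therefore

$$\mathbb E[w(f,\tau)\mid H_1=h]=-\sum_{x:\,h(x)>0}h(x)\sum_z h^{-x}(z)\,D(x,f(x),z). \tag{3}$$

With Lemma 3.1, this shows that statement 2 implies statement 1.

Conversely, suppose $D(x,r,z)<0$. Let Alice replace $x$ by $r$ when her signals consist of one $x$ and $n-1$ further signals equal to $z$. Let her be truthful otherwise. The event has positive probability, and by (3) she gains on it.

Finally, truthfulness means $d\ge0$, and averaging $D$ over $z\sim M_1$ gives $d$. So statements 2 and 3 are equivalent. □

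The transposed statement describes when Bob alone cannot raise Alice's payment. Informed omni-truthfulness thus requires both $\lambda_1\le\lambda_1^*$ and $\lambda_2\le\lambda_2^*$.

Call $T$ *balanced* if $T_b=T_p$. For balanced $T$ and $\lambda_1=1$,

$$D(x,r,z)=\langle T_b(x)-T_b(r),K_x-K_z\rangle=d(z,x)+d(x,r)-d(z,r). \tag{4}$$

In this case omni-truthfulness is precisely the triangle inequality for regret.

### 3.3 An Example: Rating Scales

Suppose each task is rated on $\ell$ criteria, using $k\geq2$ equally spaced values from $-1$ to $1$. Thus $m=k^\ell$. For $0<\beta<1$, the *grid prior* is

$$J(x,y)=\frac{1+(\beta/\ell)\langle x,y\rangle}{m^2}.$$

It has uniform marginals, $\kappa=1-\beta$ and $\operatorname{rank}\Delta=\ell$.

Take $\Phi(a)=a^2-1$, which we call $\chi^2$-pairing. Let $C=(\beta/\ell)^2\,\mathbb E[y_1^2]$. Odd moments of $y$ vanish, so

$$d(x,r)=C\|x-r\|_2^2,\qquad e(x,r,z)=2C\langle x-r,z\rangle.$$

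Hence

$$\lambda_1^*=\lambda_2^*=\min_{x\ne r}\frac{\|x-r\|_2^2}{2\|x-r\|}=\frac1{k-1}.$$

CA has the same threshold when $\ell=1$ and $k$ is even. For $x,r$ of opposite signs, $d/e=x/z$, whose least positive value is $1/(k-1)$.

## 4 JOINT DEVIATIONS

We now show that the two unilateral conditions are essentially sufficient. A common positive affine transformation of $T_b$ and $T_p$ affects neither incentives nor thresholds, so we take their entries in $[0,1]$.

**Theorem 4.1.** *Let $T$ be regular. There are $n_0$ and $c>0$, depending only on $m,\kappa,\mu,\gamma$, such that the following holds for every $n\ge n_0$, every $n_c$ and every selection rule. Suppose that*

$$\lambda_i\le(1-\epsilon)\lambda_i^*\quad(i=1,2)\qquad\text{for some }\epsilon\in[e^{-cn},1).$$

*Then for every strategy profile there is a symmetry $(f,g)$ with*

$$U(\theta_1,\theta_2)\le V-\frac{\epsilon\gamma\kappa}{4}(L_1+L_2). \tag{5}$$

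*Here $L_1$ is the expected fraction of Alice's tasks $t$ on which her report is not equivalent to $f(S_{1,t})$, and $L_2$ is defined likewise using $g$. In particular, the mechanism is informed omni-truthful.*

*If instead $\lambda_i>\lambda_i^*$ for some $i$, the mechanism is not informed omni-truthful, whatever $n$ is.*

### 4.1 Proof of the Main Theorem

We use three lemmas, proved in appendices A to C. From now on, rules that are pointwise equivalent are regarded as equal.

First, agents cannot switch among symmetries without sometimes failing to coordinate.

**Lemma 4.2.** *In a symmetry $(f,g)$, each rule induces a permutation of the equivalence classes, and each determines the other. For all local $(F,G)$,*

$$\Pr\big((F,G)\text{ is not a symmetry}\big)\ge\frac\kappa2\min_{\text{symmetries }(f,g)}\big[\Pr(F\ne f)+\Pr(G\ne g)\big].$$

Second, an agent with a typical histogram expects the two histograms together to reveal little about the scored tasks.

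**Lemma 4.3.** *Let $n\geq3$. Fix $(b,q,p)$, and let $W$ list all signals received on these tasks. If $\|h-M_1\|\le\delta$, then*

$$\mathbb E\Big[\big\|\mathrm{Law}(W\mid H_1,H_2)-\mathrm{Law}(W)\big\|\ \Big|\ H_1=h\Big]\le\zeta:=3\delta+\frac6n+\frac{12}{\sqrt{\kappa\mu(n-2)}}.$$

Third, whatever an agent sees, she considers it very unlikely that her peer's histogram is both atypical and at least as extreme as her own.

**Lemma 4.4.** *For every histogram $h$ and every $\delta>0$,*

$$\Pr\big(\|H_2-M_2\|\ge\max\{\delta,\|h-M_1\|\}\ \big|\ H_1=h\big)\le\xi:=2^me^{-n\kappa^2\delta^2/2}.$$

The last two lemmas also hold with the agents exchanged.

*Proof of Theorem 4.1.* The final assertion follows from Theorem 3.3. For the rest, put $\delta=\gamma\kappa/48$ and $c=\kappa^2\delta^2/4$. Choose $n_0\geq3$ so that, for all $n\ge n_0$,

$$2\zeta+4\xi\le\gamma\kappa/4,\qquad 8n\xi\le\gamma e^{-cn}. \tag{6}$$

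Call $H_i$ *typical* if $\|H_i-M_i\|\le\delta$. Since regrets are at most 2, (2) and its analogue for Bob give $\gamma\le2\mu$. Hence $\delta<\mu$, and every signal occurs in a typical histogram.

*Step 1: relabeling.* Take $(F,G)$ from Lemma 3.1. Choose the symmetry $(f,g)$ that maximizes

$$\Pr(F=f,\ H_1\text{ typical})+\Pr(G=g,\ H_2\text{ typical}).$$

By Lemma 4.2, we may compose $F$ and $G$ with the inverses of the permutations induced by $f$ and $g$. This changes no payment and permutes the symmetries. So assume $(f,g)=(\tau,\tau)$.

Next, reset each rule to be truthful on signals absent from its owner's histogram. This changes no payment and affects only atypical histograms.

*Step 2: splitting the gain.* Let $(F^\circ,F^\bullet)$ equal $(F,\tau)$ when $H_1$ is typical, and $(\tau,F)$ otherwise. Define $(G^\circ,G^\bullet)$ similarly. For $*\in\{\circ,\bullet\}$, put

$$A^*=\Pr(F^*\ne\tau)+\Pr(G^*\ne\tau),$$
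$$L^*=\mathbb E\sum_x\Big(H_1(x)\mathbf 1[F^*(x)\not\sim x]+H_2(x)\mathbf 1[G^*(x)\not\sim x]\Big).$$

Then $L^\circ+L^\bullet=L_1+L_2$ and $L^\circ\le A^\circ$. By the reset, an untruthful rule lies on at least one task, so $A^\bullet\le nL^\bullet$.

Define the interaction $I=u(F,G)-u(F,\tau)-u(\tau,G)+u(\tau,\tau)$. It satisfies $|I|\le4$ and vanishes unless both $F\ne\tau$ and $G\ne\tau$. Let $\mathcal B$ be the event that some histogram is atypical. Checking the four cases gives

$$w(F,G)=w(F^\circ,G^\circ)+\big[w(F^\bullet,\tau)+w(\tau,G^\bullet)\big]+I\,\mathbf 1_{\mathcal B}. \tag{7}$$

*Step 3: typical deviations.* Condition on $(b,q,p)$. Suppose first that $W$ is replaced by a copy independent of the rules. The mean of $w(F^\circ,G^\circ)$ is then at most $-\gamma$ times the probability that $(F^\circ,G^\circ)$ is not a symmetry. By Step 1, the minimum in Lemma 4.2 for this pair is attained at $(\tau,\tau)$. So that mean is at most $-\gamma\kappa A^\circ/2$.

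The true $W$ is independent of the rules given $(H_1,H_2)$. Also, $|w|\le2$ and $w(\tau,\tau)=0$. The replacement therefore changes the mean by at most

$$2\,\mathbb E\Big[\big(\mathbf 1[F^\circ\ne\tau]+\mathbf 1[G^\circ\ne\tau]\big)\,\big\|\mathrm{Law}(W\mid H_1,H_2)-\mathrm{Law}(W)\big\|\Big].$$

The first indicator vanishes unless $H_1$ is typical, and it is independent of $H_2$ given $H_1$. The second is symmetric. By Lemma 4.3, the display is at most $2\zeta A^\circ$. Thus

$$\mathbb E\,w(F^\circ,G^\circ)\le-(\gamma\kappa/2-2\zeta)A^\circ.$$

*Step 4: atypical unilateral deviations.* For $r\not\sim x$, the hypothesis and (2) give $D(x,r,z)\ge\epsilon\,d(x,r)\ge\epsilon\gamma$. For $r\sim x$ we have $D=0$. By (3) and its analogue for Bob,

$$\mathbb E\big[w(F^\bullet,\tau)+w(\tau,G^\bullet)\big]\le-\epsilon\gamma L^\bullet.$$

*Step 5: the interaction.* Write $\delta_i=\|H_i-M_i\|$. The event $\mathcal B$ is covered by

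$$\mathcal B_1=\{\delta_2\ge\max(\delta,\delta_1)\}\quad\text{and}\quad\mathcal B_2=\{\delta_1\ge\max(\delta,\delta_2)\}.$$

We charge the interaction to the agent with the less extreme histogram. Given $H_1$, the rule $F$ is independent of $\mathcal B_1$. Given $H_2$, the rule $G$ is independent of $\mathcal B_2$. Lemma 4.4 yields

$$\mathbb E[I\,\mathbf 1_{\mathcal B}]\le4\Pr(F\ne\tau,\mathcal B_1)+4\Pr(G\ne\tau,\mathcal B_2)\le4\xi(A^\circ+A^\bullet).$$

*Step 6: summing.* Combining these bounds with (6) and (7),

$$\mathbb E\,w(F,G)\le-\Big(\frac{\gamma\kappa}2-2\zeta-4\xi\Big)A^\circ-(\epsilon\gamma-4n\xi)L^\bullet\le-\frac{\gamma\kappa}4L^\circ-\frac{\epsilon\gamma}2L^\bullet.$$

This proves (5).

If Alice is uninformative, her report on each task is independent of her signal on it. Since $f$ takes two inequivalent values, $L_1\ge\mu$, and so $U<V$. The same holds for Bob. □

### 4.2 Consequences for the Three Selection Rules

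**Corollary 4.5.** *Let $T$ be regular, and put $\lambda^*=\min(\lambda_1^*,\lambda_2^*)>0$.*

1. *Fix $\alpha<\lambda^*$. Under the uniform rule, the mechanism is informed omni-truthful for all large $n$ and all $n_c\le\alpha n$. It is never informed omni-truthful when $n_c>\lambda^*n+1$.*
2. *Under the doubly disjoint rule, it is informed omni-truthful for all large $n$ and all $n_c<n$.*
3. *In both positive cases, Φ-pairing is strongly omni-truthful, provided that each agent's $m$ posteriors are distinct.*

*Proof.* The first two parts follow by inserting the exposures into Theorem 4.1. In the third, $\rho$ has distinct rows and distinct columns, so no two reports are equivalent. Symmetries are then pairs of permutations, and (5) applies. □

Balanced scoring functions have $e(x,r,x)=d(x,r)$, so regular ones have thresholds at most 1. The plug-in rule has $\lambda_2=1$ and therefore needs a boundary argument, given in appendix D.

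**Proposition 4.6.** *Let $T$ be regular and balanced. If $d_2$ violates the triangle inequality, the plug-in mechanism is not informed omni-truthful for any $n$. If $d_2(z,r)<d_2(z,y)+d_2(y,r)$ whenever $z\ne y$ and $r\not\sim y$, it is informed omni-truthful for all large $n$.*

### 4.3 Necessity of Many Tasks

Joint deviations can be profitable even at zero exposure, so $n_0$ must depend on the prior. The proof is in appendix E.

**Proposition 4.7.** *For all $1\le n_c<n$, there is a prior on three signals for which CA is regular but the doubly disjoint CA mechanism is not informed omni-truthful.*

## 5 LIMITS OF THE BONUS-PENALTY FRAMEWORK

A designer might hope to tolerate more overlap by choosing other scores. We now bound what any choice can achieve. Regularity is not assumed in this section.

### 5.1 Arbitrary Scoring Functions

Let $P$ be the convex hull of Alice's posteriors. Call signals $x,r$ *$\eta$-close* if $K_x-K_r\in\eta(P-P)$.

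**Definition 5.1.** The *mesh* $\eta(J)$ is the least $\eta\geq0$ for which there are weights $\omega_{xr}=\omega_{rx}\ge0$, supported on $\eta$-close pairs, such that

$$\sum_r\omega_{xr}(K_x-K_r)=\Delta(x,\cdot)\qquad\text{for all }x.$$

The weights $M_1(x)M_1(r)$ show that $\eta(J)\le1$. The mesh is smaller when posteriors are finely spaced. For instance, let $K_j=M_2+t_jv$ with $t_1<\dots<t_m$. The weights

$$\omega_{j,j+1}=-\frac{\sum_{i\le j}M_1(i)t_i}{t_{j+1}-t_j}$$

are nonnegative and satisfy the definition, because $\sum_iM_1(i)t_i=0$. So $\eta(J)\le\max_j(t_{j+1}-t_j)/(t_m-t_1)$. Using these weights along every axis-parallel line gives $\eta(J)\le1/(k-1)$ for the grid prior.

**Theorem 5.2.** *Let $\lambda>\eta(J)/\kappa$. Then $J$ has a neighborhood of priors on which no mechanism with $\lambda_1\ge\lambda$ is both informed truthful and omni-truthful, for any scoring function and any $n$.*

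*Likewise, if $\lambda>\eta(J^\top)/\kappa$, then near $J$ no mechanism with $\lambda_2\ge\lambda$ is informed omni-truthful.*

The idea is that the penalty must respond strongly to correlation in order to deter constant reports. It must also respond weakly, or an exposed agent will shift to a neighboring report.

*Proof.* Call $T$ *admissible* for a prior if $U(f,g)\le V$ for all rules and $d-\lambda e\ge0$ everywhere. By Theorem 3.3, a mechanism of the kind excluded in the first assertion has an admissible $T$.

Call $T$ *trivial* if $T_b(x,y)$ has the form $a(x)+a'(y)$ and $T_b-T_p$ is constant. Trivial scoring functions form a linear space. Under any prior, adding one shifts $U$ by a constant and leaves $d$ and $e$ unchanged. In particular, none is informed truthful.

We first show that every $T$ admissible for $J$ is trivial. Put

$$B_b=\langle T_b,\Delta\rangle,\qquad B_p=\langle T_p,\Delta\rangle,\qquad B_0=\langle T_b-T_p,M_1\otimes M_2\rangle.$$

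Then $V=B_0+B_b$. Constant rules show that every entry of $T_b-T_p$ is at most $V$. Averaging the entries under $J'$ gives $B_0+(B_b-B_p)/(1-\kappa)\le B_0+B_b$, that is,

$$\kappa B_b\le B_p. \tag{8}$$

Next, add the inequalities $d-\lambda e\geq0$ at $(x,r,z)$ and $(r,x,z')$:

$$\langle T_b(x)-T_b(r),K_x-K_r\rangle\ge\lambda\,\langle T_p(x)-T_p(r),K_z-K_{z'}\rangle.$$

Taking $z=z'$ shows that the left side is nonnegative. Let $\eta=\eta(J)$. For $\eta$-close $x,r$, the vector $K_x-K_r$ is $\eta$ times a convex combination of the vectors $K_z-K_{z'}$. Hence

$$\langle T_p(x)-T_p(r),K_x-K_r\rangle\le\frac\eta\lambda\,\langle T_b(x)-T_b(r),K_x-K_r\rangle.$$

Definition 5.1 gives $B_*=\frac12\sum_{x,r}\omega_{xr}\langle T_*(x)-T_*(r),K_x-K_r\rangle$ for $*\in\{b,p\}$. So $B_b\ge0$ and $B_p\le(\eta/\lambda)B_b$. Since $\eta/\lambda<\kappa$, (8) forces $B_b=0$.

Now $V=B_0$ is an average, with positive weights, of entries that are at most $V$. Thus $T_b-T_p\equiv V$, and admissibility gives

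$$\sum_{x,y}\Delta(x,y)\,T_b(f(x),g(y))\le0\qquad\text{for all }f,g.$$

Pick $x_0,y_0$ with $\Delta(x_0,y_0)\ne0$. Let $f$ report $r$ on $x_0$ and $r'$ elsewhere. Let $g$ report $s$ on $y_0$ and $s'$ elsewhere. The rows and columns of $\Delta$ sum to zero, so the last sum equals

$$\Delta(x_0,y_0)\big[T_b(r,s)-T_b(r,s')-T_b(r',s)+T_b(r',s')\big].$$

Exchanging $r$ and $r'$ reverses its sign. The bracket therefore always vanishes, and $T$ is trivial.

Finally, suppose that priors $J_j\to J$ had nontrivial admissible scoring functions. Project these onto the orthogonal complement of the trivial space and scale them to unit length. They remain admissible. Admissibility is a closed condition in the prior and the scores, so a subsequential limit is nontrivial and admissible for $J$. This is a contradiction.

The second assertion follows by transposition. □

Together with section 3.3 and Corollary 4.5, this gives bounds that match as $\beta\to0$.

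**Corollary 5.3.** *Consider the grid prior under the uniform rule, with $n\to\infty$ and $n_c/n\to\alpha$. If $\alpha<1/(k-1)$, then $\chi^2$-pairing is eventually strongly omni-truthful. If $\alpha>1/((1-\beta)(k-1))$, then eventually no scoring function is informed omni-truthful.*

**Example.** Schoenebeck and Yu [9] model three-grade reviewing by

$$J=\begin{pmatrix}0.20&0.08&0.12\\0.08&0.04&0.08\\0.12&0.08&0.20\end{pmatrix}.$$

The posteriors are equally spaced on a line, so $\eta(J)\le1/2$. Also $\kappa=3/4$. Every scoring function therefore fails at exposures above $2/3$. At this prior and all nearby ones, including nonsingular ones, no plug-in mechanism and no full-overlap BP mechanism is informed omni-truthful.

### 5.2 Balanced Scoring Functions

At full exposure, the number of signals that a balanced score can separate has an exact maximum.

**Theorem 5.4.** *Let a balanced mechanism with $\lambda_1=1$ be omni-truthful. If $d(x,r)>0$ for all distinct $x,r$ in a set $\Sigma'\subseteq\Sigma$, then $|\Sigma'|\le2^{\operatorname{rank}\Delta}$. For every rank, some prior and some informed truthful mechanism attain the bound.*

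*Proof.* Let $P'$ be the convex hull of $\{K_x:x\in\Sigma'\}$. Its dimension $\ell$ is at most $\operatorname{rank}\Delta$. For distinct $x,r\in\Sigma'$, consider the functional $\langle T_b(x)-T_b(r),\cdot\rangle$. By (4), its maximum over $P'$ is at $K_x$ and its minimum is at $K_r$. The two values differ by $d(x,r)+d(r,x)>0$.

The copies $(K_x+P')/2$ and $(K_r+P')/2$ thus lie on opposite sides of the middle level set. So $P'$ contains $|\Sigma'|$ copies with disjoint relative interiors, each with $2^{-\ell}$ of its volume. This proves the bound.

For equality, take the grid prior with $k=2$ and $T_b(x,y)=T_p(x,y)=\langle x,y\rangle$. The regret is $2\beta/\ell$ times the Hamming distance, so (4) is nonnegative. With $x,y$ uniform, the Cauchy–Schwarz and Bessel inequalities give

$$U(f,g)=\frac\beta\ell\sum_{i,j}\mathbb E[f_i(x)x_j]\,\mathbb E[g_i(y)y_j]\le\beta=V.$$

Task-independent profiles with an uninformative agent earn zero. □

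## 6 CONCLUSION AND FUTURE WORK

With enough tasks, a regular bonus-penalty mechanism resists all task-dependent profiles when both exposures are below explicit thresholds. It fails when either exposure is above its threshold. On finely graded rating scales with weak signals, no choice of scores tolerates much overlap.

Several cases remain open. We assumed a full-support prior and a scoring function fixed in advance. Theorem 4.1 does not cover CA when $\Delta$ has zero entries, or the exponentially narrow window just below the threshold. Our $n_0$ is polynomial in $m$, $1/\kappa$ and $1/\gamma$, but we have not optimized it. Finally, do joint deviations reduce to unilateral ones for every score that reads a bounded number of reports?

## REFERENCES

[1] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. 2026. Sample Complexity of Peer Prediction. arXiv:2608.16838.

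[2] M. W. Cripps, J. C. Ely, G. J. Mailath, and L. Samuelson. 2008. Common Learning. *Econometrica* 76, 4, 909–933.

[3] L. Danzer and B. Grünbaum. 1962. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.* 79, 95–99.

[4] A. Dasgupta and A. Ghosh. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *WWW '13*, 319–330.

[5] R. Frongillo. 2026. Joint-task Truthfulness of the DMI Mechanism. arXiv:2606.19618.

[6] Y. Kong. 2020. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *SODA '20*, 2398–2411.

[7] Y. Kong. 2026. Limits of Finite-Sample Dependence Measures under Data Processing Inequality. arXiv:2606.14225.

[8] Y. Kong and G. Schoenebeck. 2019. An Information Theoretic Framework for Designing Information Elicitation Mechanisms That Reward Truth-telling. *ACM Trans. Econ. Comput.* 7, 1, Article 2.

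[9] G. Schoenebeck and F.-Y. Yu. 2020. Learning and Strongly Truthful Multi-Task Peer Prediction: A Variational Approach. arXiv:2009.14730.

[10] V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. 2016. Informed Truthfulness in Multi-Task Peer Prediction. In *EC '16*, 179–196.

[11] C. Stein. 1986. *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

[12] H. S. Witsenhausen. 1975. On Sequences of Pairs of Dependent Random Variables. *SIAM J. Appl. Math.* 28, 1, 100–113.

[13] Y. Zhang and G. Schoenebeck. 2023. Multitask Peer Prediction With Task-dependent Strategies. In *WWW '23*. doi:10.1145/3543507.3583292.

## A PROOF OF LEMMA 4.2

Let $(f,g)$ be a symmetry. If $f(x)\sim f(x')$, the definition of a symmetry gives $x\sim x'$. So $f$ sends representatives of distinct classes to distinct classes, and its image meets every class. The same holds for $g$.

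If $x\sim x'$, then rows $f(x)$ and $f(x')$ agree on the image of $g$, and hence everywhere. Thus $f$ induces a permutation of the classes, and so does $g$. If $(f,g')$ is also a symmetry, columns $g(y)$ and $g'(y)$ agree on the image of $f$. So $g'=g$, and symmetrically $g$ determines $f$.

The *maximal correlation* of two random variables is the largest correlation between a function of one and a function of the other. By (1) and Cauchy–Schwarz, it is at most $1-\kappa$ for a pair with law $J$. Witsenhausen [12] proved that, for independent pairs $(X_t,Y_t)$, the maximal correlation between $(X_t)_t$ and $(Y_t)_t$ is the largest of the individual ones. Private tasks and private coins have maximal correlation zero. So any function of $F$ and any function of $G$ have correlation at most $1-\kappa$.

List the symmetries as $(f_j,g_j)$. Put $a_j=\Pr(F=f_j)$, $b_j=\Pr(G=g_j)$ and $c_j=(a_j+b_j)/2$. The $f_j$ are distinct, as are the $g_j$, so $\sum_jc_j\le1$. The correlation bound and the AM–GM inequality give

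$$\Pr(F=f_j,G=g_j)\le a_jb_j+(1-\kappa)\sqrt{a_j(1-a_j)b_j(1-b_j)}\le(1-\kappa)c_j+\kappa c_j^2.$$

Summing over $j$, the probability of a symmetry is at most $1-\kappa(1-\max_jc_j)$. This is the claim. □

## B PROOF OF LEMMA 4.3

By the triangle inequality, the quantity to be bounded is at most

$$\big\|\mathrm{Law}(W\mid h)-\mathrm{Law}(W)\big\|+\big\|\mathrm{Law}(W,H_2\mid h)-\mathrm{Law}(W\mid h)\otimes\mathrm{Law}(H_2\mid h)\big\|.$$

*The first term.* Given $h$, Alice's part of $W$ consists of at most three draws without replacement. Drawing with replacement changes the law by at most $6/n$. Replacing $h$ by $M_1$ then changes it by at most $3\delta$. Bob's part is generated from Alice's by the same kernel in both laws. So this term is at most $3\delta+6/n$.

*The second term.* It is at most the largest distance between $\mathrm{Law}(H_2\mid h,W=v)$ and $\mathrm{Law}(H_2\mid h,W=v')$, over possible values $v,v'$. We couple these two experiments.

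Alice's signals outside $W$ are uniform arrangements of two multisets that differ in at most three elements. Couple the arrangements to differ on at most three tasks.

Bob has at least $n-3$ tasks outside $W$. Mark each as *fresh* independently with probability $\kappa$, using the same marks in both experiments. By (1), his signals can be generated as follows:

- A fresh task receives an independent draw from $M_2$.
- An unmarked common task on which Alice saw $x$ receives a draw from $K'_x$.
- An unmarked private task receives a draw from $M_2$.

Use the same draws on unmarked tasks, except where Alice's signals differ. Including those in $W$, Bob's non-fresh signals then differ in at most six places.

Condition on the number $\nu$ of fresh tasks and on all non-fresh signals. The fresh count vector $Z$ is multinomial with parameters $(\nu,M_2)$. Let $Z'$ be multinomial with parameters $(\nu+1,M_2)$, and let $\mathbf e_y$ be a unit vector. Then

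$$\Pr(Z+\mathbf e_y=z)=\Pr(Z'=z)\,\frac{z_y}{(\nu+1)M_2(y)}.$$

By Cauchy–Schwarz and the binomial variance formula,

$$\big\|\mathrm{Law}(Z+\mathbf e_y)-\mathrm{Law}(Z')\big\|=\mathbb E\left|\frac{Z'_y}{(\nu+1)M_2(y)}-1\right|\le\frac1{\sqrt{(\nu+1)\mu}}.$$

Each of the six replacements therefore changes the law of $H_2$ by at most $2/\sqrt{(\nu+1)\mu}$. Finally, $\nu$ is binomial with at least $n-3$ trials, so $\mathbb E[1/(\nu+1)]\le1/(\kappa(n-2))$. Jensen's inequality bounds the second term by $12/\sqrt{\kappa\mu(n-2)}$. □

## C PROOF OF LEMMA 4.4

Let $\bar h=\mathbb E[H_2\mid H_1=h]$. By (1),

$$\bar h-M_2=\frac{n_c}n(1-\kappa)\sum_x\big(h(x)-M_1(x)\big)K'_x.$$

Hence $\|\bar h-M_2\|\le(1-\kappa)\|h-M_1\|$. The event in the lemma then implies $\|H_2-\bar h\|\ge\kappa\delta$. Equivalently, $H_2(A)-\bar h(A)\ge\kappa\delta/2$ for some $A\subseteq\Sigma$.

Fix $A$ and $s>0$, and put $\varphi(x)=1+K_x(A)(e^s-1)$. Then

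$$\mathbb E\big[e^{snH_2(A)}\mid h\big]=\big(1+M_2(A)(e^s-1)\big)^{n-n_c}\;\mathbb E\Big[\prod_{t\in N_c}\varphi(S_{1,t})\ \Big|\ h\Big].$$

The last expectation averages a product over all $n_c$-subsets of $n$ positive numbers. By Maclaurin's inequality, it is at most $(\sum_xh(x)\varphi(x))^{n_c}$.

The moment generating function is thus at most that of a sum of $n$ independent Bernoulli variables with total mean $n\bar h(A)$. The Chernoff–Hoeffding bound gives

$$\Pr\big(H_2(A)-\bar h(A)\ge\kappa\delta/2\ \big|\ h\big)\le e^{-n\kappa^2\delta^2/2}.$$

A union bound over $A$ finishes the proof. □

## D PROOF OF PROPOSITION 4.6

The first assertion follows from Theorem 3.3 and (4), transposed.

For the second, choose $\gamma_0\in(0,\gamma]$ no larger than the slack in any of the strict inequalities. Carry out Step 1 of the proof of Theorem 4.1. Let $\mathcal C$ be the event that all of Bob's signals coincide. On this event $H_2$ is atypical.

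Given Alice's signals, Bob's are independent, and each takes any particular value with probability at most $1-\kappa\mu$. So $\Pr(\mathcal C\mid H_1)\le\xi':=m(1-\kappa\mu)^n$.

Replace $G$ by $\tau$ on $\mathcal C$. This lowers the expected payment by $\mathbb E[(w(\tau,G)+I)\mathbf 1_{\mathcal C}]$. The first summand has mean zero by the transposed (3) and (4) with $z=y$. The second has mean at most $4\xi'\Pr(F\ne\tau)$.

Outside $\mathcal C$, the histogram $H_2^{-y}$ puts mass at least $1/n$ on signals other than $y$. Alice has zero exposure, so her $D$ equals $d$. Step 4 thus holds with $\gamma_0/n$ in place of $\epsilon\gamma$. The other steps are unchanged. The original profile therefore satisfies

$$U-V\le-\big(\gamma\kappa/2-2\zeta-4\xi-4\xi'\big)A^\circ-\big(\gamma_0/n-4n\xi-4n\xi'\big)L^\bullet,$$

where $A^\circ$ and $L^\bullet$ refer to the modified rules. Both expressions in parentheses are positive for large $n$, so $U\le V$.

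If either agent is uninformative, then $A^\circ+L^\bullet\ge\mu-\xi'>0$ for large $n$, and the inequality is strict. □

## E PROOF OF PROPOSITION 4.7

Let $\Sigma=\{0,1,2\}$ and $M=(1-s-s^2,\,s,\,s^2)$. Put

$$J=(1-s^2)\operatorname{diag}(M)+s^2M\otimes M,$$

and let $s\to0$ with $n$ fixed. The matrix $\Delta$ is positive on the diagonal and negative elsewhere. So CA is regular, scores equality of reports, and has $V=2s+O(s^2)$.

Consider the following profile. If Alice sees no 1, she reports 0 everywhere. Otherwise she reports 1 on the tasks with signal 1, and 2 on all others. Bob does the same with the reports 0 and 2 exchanged.

Outside an event of probability $O(s^2)$, no signal equals 2, the agents agree on common tasks, and at most one task has signal 1. The reports are then as follows.

| Task with signal 1 | Bonus reports | Penalty reports | Payment |
|---|---|---|---|
| none | 0, 2 | 0, 2 | 0 |
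| $b$ | 1, 1 | 2, 0 | 1 |
| $q$ | 2, 2 | 1, 2 | 1 |
| $p$ | 0, 0 | 0, 1 | 1 |
| another common task | 2, 0 | 2, 0 | 0 |
| another task of Alice only | 2, 2 | 2, 2 | 0 |
| another task of Bob only | 0, 0 | 0, 0 | 0 |

The expected payment is $3s+O(s^2)$, which exceeds $V$ for small $s$. □
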